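\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[title]{appendix}
\usepackage{thmtools}
\usepackage{thm-restate}

\declaretheorem{theorem}
\declaretheorem{lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\proj}{proj}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\RR}{\mathbf{R}}
\renewcommand{\SS}{\mathbf{S}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\RRR}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\dGH}{d_{\mathrm{GH}}}
\newcommand{\obj}{\sigma_c}

\title{Recovering the Gromov--Hausdorff distance\\ from its quadratic relaxation without rounding}
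\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov--Hausdorff distance between finite metric spaces is a minimum over pairs of mappings. Oles relaxed it to a quadratic minimization over a polytope and proved that, above an explicit parameter threshold, rounding any solution to a nearest vertex gives an optimal pair. We give a short proof of this theorem with the same threshold. It rests on the parallelogram identity, which shows that there is never anything to round: every local minimizer is already a vertex.

The argument needs neither the faces of the polytope nor the gradient of the objective. It also bounds the error of the relaxation when the parameter is below the threshold.
\end{abstract}

\section*{Notation}
{\def\arraystretch{1.4}
\begin{tabular}{rp{0.75\textwidth}}
$d_X$, $\XX$ & the metric of a finite space $X$ and the matrix of its values \\
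$\dGH(X,Y)$ & Gromov--Hausdorff distance \\
$A_p$ & the entry $A_{ij}$ of a matrix $\mathbf{A}$ at position $p=(i,j)$ \\
$c^{\mathbf{A}}$ & the matrix whose entry at position $p$ is $c^{A_p}$ \\
$\langle \mathbf{A},\mathbf{B}\rangle$, $\|\mathbf{A}\|_2$ & the inner product $\sum_p A_pB_p$ and its norm
\end{tabular}}

\section{Introduction}
The Gromov--Hausdorff distance \cite{Gro99} quantifies how far two compact metric spaces are from being isometric. It originates in geometry and also serves as a model for comparing shapes in data \cite{Mem07}. For finite $X$ and $Y$, it equals half the least distortion of a pair of mappings $f:X\to Y$, $g:Y\to X$ \cite{KO99}, and computing it is NP-hard \cite{Sch17}.

To make the problem accessible to gradient methods, Oles \cite{Ole23} replaced the mappings with row-stochastic matrices and the distortion with a quadratic function $\obj$ depending on a parameter $c$. The main result of that work \cite[Theorem 2]{Ole23} states that, for large enough $c$, a mapping pair nearest to a minimizer of $\obj$ has the least possible distortion. Its proof, the only one we know of, spends most of its effort on fractional minimizers. It describes the faces of the feasible polytope, uses four gradient inequalities to move a minimizer to the boundary of its face, descends recursively to the vertices, ascends by induction to show that the whole face is optimal, and finally checks that rounding stays in that face.

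We replace all of these steps with the observation that fractional minimizers do not exist. Up to an additive constant, $\obj$ is a quadratic form with zero diagonal, in which any two variables from the same row interact with a positive coefficient. Moving weight between two such variables therefore lowers $\obj$ in at least one of the two directions.

Moving weight between two coordinates is a classical device of Motzkin and Straus \cite{MS65}, and concavity along the edges of a polytope is a known reason for minima to occur at its vertices, see e.g.\ \cite{Tar90, HH14}. Related exactness results hold for quadratic relaxations of metric labeling \cite{RL06} and graph matching \cite{ML18}. The closest one is due to Clark, Needham, and Weighill \cite[Theorem 2]{CNW24}, who showed that solutions to the semi-relaxed Gromov--Wasserstein problem with a finite source space and a finite exponent are induced by mappings. It is the analogue of our Lemma \ref{lem:vertex} for global minimizers, a single mapping, and a power cost. In \cite{Ole23} itself, inequalities (3) and (4) from the proof of Lemma 2 imply concavity along the directions we use, but only in the non-strict sense. Our contribution is to notice that the concavity is strict and that this makes the rest of the polyhedral argument unnecessary. None of these results is assumed in our proof.

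Section \ref{sec:setting} recalls the relaxation, and Section \ref{sec:expand} writes its objective in coordinates. We rule out fractional minimizers in Section \ref{sec:locate} and deduce the theorem in Section \ref{sec:bound}. The three lemmas are proved in the appendix.

\section{Analyzing the relaxation}

\subsection{Matrix formulation}
\label{sec:setting}
We work in the setting of \cite{Ole23}. Let $X$ and $Y$ be disjoint metric spaces with $n$ and $m$ points, where $n,m>1$, and put $N\defeq n+m$. The \textit{bi-mapping polytope} $\SSS$ consists of the $N\times N$ matrices
$$\SS=\begin{bmatrix}\FF&\\&\GG\end{bmatrix},\qquad \FF\in\R^{n\times m}\text{ and }\GG\in\R^{m\times n}\text{ row-stochastic},$$
where blank blocks are zero. Its vertex set $\RRR$ consists of those $\SS\in\SSS$ whose entries are all 0 or 1. We label the rows of $\SS$ by the points of $X$ followed by those of $Y$, and the columns by the points of $Y$ followed by those of $X$. The positions occupied by $\FF$ and $\GG$ then form the set of \textit{assignments} $\AAA\defeq(X\times Y)\cup(Y\times X)$. An assignment $p$ is made of a point $x_p\in X$ and a point $y_p\in Y$, taken in either order, and we write
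$$\delta_{pq}\defeq\left|d_X(x_p,x_q)-d_Y(y_p,y_q)\right|,\qquad p,q\in\AAA.$$

A vertex $\RR\in\RRR$ encodes a mapping pair $(f,g)$ by having its $N$ ones at the positions $(x,f(x))$ and $(y,g(y))$. The distortion of this pair and the Gromov--Hausdorff distance are given by
$$\dis\RR\defeq\max\{\delta_{pq}:R_p=R_q=1\},\qquad \dGH(X,Y)=\frac12\min_{\RR\in\RRR}\dis\RR\quad\cite{KO99}.$$
The \textit{distortion gap} $\rho>0$ is the least positive difference between two of the numbers $\delta_{pq}$. In particular, two distortions that differ by less than $\rho$ are equal.

With $\VV\defeq\begin{bmatrix}\XX&\\&\YY\end{bmatrix}$, $\UU\defeq\begin{bmatrix}\YY&\\&\XX\end{bmatrix}$, and $\WW\defeq\begin{bmatrix}&\YY\\\XX&\end{bmatrix}$, the relaxation is to minimize
\begin{equation*}
\label{eqn:relaxation}
\obj(\SS)\defeq\left\langle\SS,\;c^{\VV}\SS c^{-\UU}+c^{-\VV}\SS c^{\UU}+\big(c^{\WW}\SS c^{-\WW}+c^{-\WW}\SS c^{\WW}\big)^T\right\rangle
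\tag{$\star$}
\end{equation*}
over $\SS\in\SSS$. A solution is then rounded to an arbitrary nearest vertex $\proj_\RRR\SS\in\argmin_{\RR\in\RRR}\|\SS-\RR\|_2$.

\subsection{Expanding the objective}
\label{sec:expand}
For $c>1$, the even function
$$\varphi(t)\defeq c^t+c^{-t}-2=c^t\left(1-c^{-t}\right)^2$$
vanishes at $0$ and is strictly increasing on $[0,\infty)$. Charging each pair of assignments the cost $\varphi(\delta_{pq})$ defines a quadratic form on $N\times N$ matrices,
$$E(\mathbf{A})\defeq\sum_{p,q\in\AAA}\varphi(\delta_{pq})A_pA_q,$$
of the kind familiar from the Gromov--Wasserstein distance \cite{Mem11}. Multiplying out (\ref{eqn:relaxation}) shows that minimizing $\obj$ is the same as minimizing $E$.

\begin{restatable}{lemma}{expansion}
\label{lem:expansion}
Let $c>1$. Then $\obj(\SS)=E(\SS)+4N^2$ for every $\SS\in\SSS$.
\end{restatable}

The purpose of splitting off the constant is that $E$ has no square terms, as $\delta_{pp}=0$. Both of the remaining steps use this.

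\subsection{Locating the solutions}
\label{sec:locate}
Two assignments $p\ne q$ in the same row send one point to two different images, and $\delta_{pq}>0$ is the distance between these images. If the entry at $p$ grows by $t$ and the entry at $q$ drops by $t$, then $E$ changes by a polynomial in $t$ with leading term $-2\varphi(\delta_{pq})t^2$. Such a polynomial cannot have a local minimum at $t=0$, which leads to

\begin{restatable}{lemma}{vertex}
\label{lem:vertex}
Let $c>1$. Then every local minimizer of $\obj$ on $\SSS$ belongs to $\RRR$.
\end{restatable}

\subsection{Bounding the distortion}
\label{sec:bound}
It remains to compare the vertices with each other. As in \cite[Theorem 1]{Ole23}, we do so by comparing a sum with its largest term. The product form of $\varphi$ leaves no lower-order terms to keep track of.

\begin{restatable}{lemma}{comparison}
\label{lem:comparison}
Let $c>1$. If $\RR,\RR'\in\RRR$ satisfy $\obj(\RR)\le\obj(\RR')$, then
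$$\dis\RR-\dis\RR'<\log_c\binom N2.$$
\end{restatable}

Now let $c>1$, let $\SS^*$ minimize $\obj$ on $\SSS$, and let $\RR^*$ minimize the distortion on $\RRR$. By Lemma \ref{lem:vertex}, $\SS^*\in\RRR$ and so $\proj_\RRR\SS^*=\SS^*$. Since $\obj(\SS^*)\le\obj(\RR^*)$, Lemma \ref{lem:comparison} gives
$$0\le\dis\SS^*-\dis\RR^*<\log_c\binom N2.$$
Any $c\ge\binom N2^{1/\rho}$ exceeds 1 and makes the right-hand side at most $\rho$, which forces $\dis\SS^*=\dis\RR^*$. We have proved

\begin{theorem}
\label{thm:main}
If $c\ge\left(\frac{(n+m)^2-n-m}{2}\right)^{1/\rho}$, then
$$\proj_\RRR\left(\argmin_{\SS\in\SSS}\obj(\SS)\right)=\argmin_{\SS\in\SSS}\obj(\SS)\subseteq\argmin_{\RR\in\RRR}\dis\RR.$$
Moreover, for any $c>1$, every $\SS^*\in\argmin_{\SS\in\SSS}\obj(\SS)$ belongs to $\RRR$ and satisfies
$$\dGH(X,Y)\le\frac12\dis\SS^*<\dGH(X,Y)+\frac12\log_c\binom{n+m}{2}.$$
\end{theorem}

The first statement contains \cite[Theorem 2]{Ole23} and shows that the projection in it can be dropped. The second does not involve the distortion gap, so it remains informative when $\rho$ is too small for the threshold to be practical.

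\begin{appendices}
\section{Proofs}

\expansion*
\begin{proof}
Writing out the matrix products in (\ref{eqn:relaxation}) and using $c^t+c^{-t}=\varphi(t)+2$ gives
$$\obj(\SS)=\sum_{p=(i,j)\in\AAA}\;\sum_{q=(k,l)\in\AAA}\big[\varphi(V_{ik}-U_{lj})+\varphi(W_{jk}-W_{li})+4\big]S_pS_q,$$
where $\VV,\UU,\WW$ inherit their row and column labels from $\SS$. In each of these three matrices, the entry labeled by two points is their distance if they lie in the same space, and 0 otherwise.

If $i,k$ lie in the same space, then $j,l$ lie in the other one, so $|V_{ik}-U_{lj}|=\delta_{pq}$ and $W_{jk}=W_{li}=0$. If not, then $j,k$ lie in one space and $l,i$ in the other, so $|W_{jk}-W_{li}|=\delta_{pq}$ and $V_{ik}=U_{lj}=0$. In both cases the bracket equals $\varphi(\delta_{pq})+4$, and the claim follows from $\sum_{p\in\AAA}S_p=N$.
\end{proof}

\vertex*
\begin{proof}
Any $\SS\in\SSS\setminus\RRR$ has positive entries at two positions $p\ne q$ in the same row. Their columns are different points of one space, so $\delta_{pq}>0$. Let $\DD$ have $D_p=1$, $D_q=-1$, and zeros elsewhere. For every $0<t\le\min\{S_p,S_q\}$, both $\SS\pm t\DD$ lie in $\SSS$, and the parallelogram identity for the quadratic form $E$ gives
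$$E(\SS+t\DD)+E(\SS-t\DD)-2E(\SS)=2t^2E(\DD)=-4t^2\varphi(\delta_{pq})<0.$$
By Lemma \ref{lem:expansion}, one of $\obj(\SS\pm t\DD)$ is below $\obj(\SS)$. As $t$ can be arbitrarily small, $\SS$ is not a local minimizer.
\end{proof}

\comparison*
\begin{proof}
Let $a\defeq\dis\RR$ and $b\defeq\dis\RR'$. We may assume $a>b$, because $\log_c\binom N2>0$. The number $\frac12E(\RR)$ is a sum of $\binom N2$ non-negative terms $\varphi(\delta_{pq})$, one for each unordered pair of distinct ones in $\RR$, and the largest term is $\varphi(a)$. The same holds for $\RR'$ and $b$, so Lemma \ref{lem:expansion} gives
$$c^a\left(1-c^{-a}\right)^2=\varphi(a)\le\frac12E(\RR)\le\frac12E(\RR')\le\binom N2\varphi(b)=\binom N2c^b\left(1-c^{-b}\right)^2.$$
Since $1-c^{-a}>1-c^{-b}\ge0$, it follows that $c^{a-b}<\binom N2$.
\end{proof}
\end{appendices}

\end{document}
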